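\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{AS}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fish}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\title{Architecture-free stability to graphon perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known bounds on the stability of graph neural networks (GNNs) to graphon perturbations depend on the weights of the network, and on sparse graphs they contain a sampling error that does not vanish. We prove stability for the random graph itself. The Fisher information that an $n$-node graph with expected degrees at most $d$ carries about a graphon perturbation is $O(n\varepsilon^2)$ for fixed $d$, where $\varepsilon$ is the \emph{operator} norm of the perturbation. This holds uniformly over graphons bounded away from $0$ and $1$. Hence every architecture that is stable to resampling the graph is stable to graphon perturbations, including GNNs with arbitrary weights. We also show that a perturbation of cut norm $\varepsilon$ can be realized by changing $O(n\varepsilon)$ edges. Up to polynomial factors in $d$, the optimal stability constants in these two results are $e^{d/4}$ and $e^{27d/128}$ on sparse graphs, and $2^{n/2}$ on dense graphs. For Lipschitz graphons the first constant is polynomial in $d$.
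\end{abstract}

\noindent\textbf{Keywords:} graph neural networks, stability, sparse graphons, Fisher information, cut norm

\section{Introduction}

A graph neural network (GNN) is usually deployed on graphs whose generating model is known only approximately. Ruiz, Wang and Ribeiro \cite{rwr} proposed to describe this uncertainty as a perturbation $\W'=\W+\A$ of a graphon. For dense graphs sampled from $\W$ and $\W'$, they bounded the change in the GNN output by a constant times $\|\A\|+\sqrt{\log n/n}$. Their constant depends on the slope and the passing band of the filters, so that stability is obtained by restricting the architecture.

That result leaves two questions open. Which architectures are stable to graphon perturbations, in particular on sparse graphs, which are not close to their graphon? And is a perturbation of the graphon really more general than a small perturbation of the graph?

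We address both by bounding how far the \emph{law} of the sampled graph moves when the graphon is perturbed. This is easy if $\A$ is measured entrywise, in $L^1$ or $L^2$. Graphon filters and graph limits, however, are governed by the much weaker operator and cut norms. A perturbation can be arbitrarily small in these norms and still change every edge probability by a constant factor. Such a perturbation would be obvious if the latent positions of the nodes were observed. The task is to prove that it stays hidden when they are not, whatever the unperturbed graphon reveals about them.

Theorem \ref{thm:fisher}, the main result, bounds the Fisher information of the graph by the number of nodes times the squared operator norm of $\A$. Theorem \ref{thm:edit} converts a cut norm perturbation into a proportional number of edge changes. From Theorem \ref{thm:fisher} we derive stability for general architectures (Theorem \ref{thm:any}) and for GNNs with unrestricted weights (Theorem \ref{thm:gnn}). Theorem \ref{thm:sharp} gives matching lower bounds. The conclusions are that (i) on graphs of bounded expected degree, stability to resampling implies stability to graphon perturbations, with no condition on the filters; (ii) on such graphs, graphon perturbations are graph perturbations; and (iii) the stability constant measures how many latent positions one neighborhood can discriminate.

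Earlier stability results control the architecture through Lipschitz conditions. This is the case for graph perturbations \cite{gama}, for random graphs of growing degree \cite{keriven}, for the cut norm and related metrics \cite{levie,boker}, and for limits of sparse operators \cite{amran}. On the random graph side, Janson \cite{janson} compares models under entrywise conditions. Bollob\'as and Riordan \cite{br} asked when different kernels generate similar sparse graphs, and with Janson they proved that the size of the giant component is continuous in the cut metric \cite{bjr}. Closest to our results are comparisons that exploit hidden positions: contiguity \cite{mns} and edit distance couplings \cite{hirst} for two-block models, and total variation bounds for geometric models \cite{liuracz}. In those works one of the two models is Erd\H{o}s--R\'enyi, whereas here both are general. For general dense graphons, the counting lemma bounds the total variation distance by $2^{O(n^2)}$ times the cut distance \cite[Chapter 10]{lovasz}. Theorem \ref{thm:edit} lowers this factor to $4n^22^{n/2}$.

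\section{Preliminary Definitions}

We first fix the class of architectures and the sampling model.

\subsection{Graph neural networks}

Let $\G$ be a simple graph on $\{1,\dots,n\}$ with edge indicators $G_{ij}$, and let $\x=(x_1,\dots,x_n)$ be a signal on its nodes. The shift operator $\mathbf S$ is a fixed multiple of the adjacency matrix. A GNN with $L$ layers and $K$ taps starts from features computed nodewise from $\x$ and iterates
\begin{equation}\label{eq:gnn}
\x_\ell^f=\sigma\Big(\sum_g\sum_{k=0}^{K-1}h^{fg}_{\ell k}\,\mathbf S^k\x^g_{\ell-1}\Big),\qquad 1\le \ell\le L .
\end{equation}
We call a map $\Phi(\G,\x)$ \emph{$r$-local} if its output at each node is determined by the subgraph and the signal within distance $r$ of that node. The GNN \eqref{eq:gnn} is $L(K-1)$-local for every width, every choice of coefficients and every function $\sigma$.

\subsection{Graphons and stochastic graphs}

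A graphon is a symmetric measurable function $\W:[0,1]^2\to[0,1]$. For a bounded symmetric kernel $\A$, let $T_\A$ be its integral operator on $L^2([0,1])$. We use the operator norm and the cut norm,
\[
\|\A\|=\|T_\A\|_{L^2\to L^2},\qquad \|\A\|_\square=\sup_{U,V\subseteq[0,1]}\Big|\int_{U\times V}\A\Big| ,
\]
which satisfy $\|\A\|_\square\le\|\A\|\le\|\A\|_{L^2}$. A graphon signal is a measurable function $X$ on $[0,1]$. We assume that it takes $s<\infty$ values, which may encode both features and labels. The case $s=1$ corresponds to graphs without signals.

Fix $n\ge2$ and a density $\rho\in[1/n,1]$, and put $d=\rho n$. The \emph{stochastic graph} of $(\W,X)$ is generated by drawing independent uniform positions $u_1,\dots,u_n\in[0,1]$ and setting
\begin{equation}\label{eq:model}
x_i=X(u_i),\qquad G_{ij}\sim\mathrm{Bernoulli}\big(\rho\W(u_i,u_j)\big),
\end{equation}
with independent edges given the positions. Expected degrees are at most $d$, and $\rho=1$ is the dense case. Only $(\G,\x)$ is observed. The positions are random, as in \cite{keriven,lovasz}, whereas \cite{rwr} places them on a grid.

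\section{Stability of Stochastic Graphs}

Let $\W$ and $\W'=\W+\A$ be graphons sharing the signal $X$. For $\tau\in[0,1]$, denote by $P_\tau$ the law of $(\G,\x)$ under $\W+\tau\A$, and by $\E_\tau$ the corresponding expectation.

\subsection{Stability in distribution}

\begin{definition}
The Fisher information of the stochastic graph about the perturbation is
\[
\Fish(\tau)=\E_\tau\big[(\partial_\tau\log P_\tau(\G,\x))^2\big].
\]
\end{definition}

Only one assumption is needed. It holds in particular when both graphons take values in $[\eta,1-\eta]$.

\begin{assumption}\label{as:eta}
There is $\eta\in(0,1/2]$ such that, on each block $X^{-1}(x)\times X^{-1}(x')$, either $\A$ vanishes or both $\W$ and $\W'$ take values in $[\eta,1-\eta]$.
\end{assumption}

\begin{theorem}[Information bound]\label{thm:fisher}
Under AS\ref{as:eta}, for all $\tau\in[0,1]$,
\[
\Fish(\tau)\le\Lambda^2\,n\,\varepsilon^2,\qquad \Lambda=8\sqrt{s\,d^3R/\eta},
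\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $\varepsilon=\|\A\|$ and $R=(1-\rho/2)^{-n}\le2^d$.
\item[(b)] $\varepsilon=\|\A\|$ and $R=1+2B\sqrt{d/\eta}$, if $\W$ and $\W'$ take values in $[\eta,1-\eta]$ and are $B$-Lipschitz in each variable.
\item[(c)] $\varepsilon=\|\A\|_\square$ and $R=e^{12d/\eta}$, if $s=1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:fisher}. For fixed $d$, the graph is thus no more sensitive to $\A$ than $n$ independent observations are to a scalar parameter of size $\varepsilon$. No eigengap or bound on the rank is involved. The factor $R$ bounds the effective number of positions that the neighborhood of a node can discriminate.

For comparison, revealing the positions gives the elementary bound $\Fish\le nd\|\A\|_{L^2}^2/\eta$. Take $\W=1/2$, and let $4\A$ be the step kernel of a symmetric Hadamard matrix of order $k$. Then $\|\A\|_{L^2}=1/4$ for all $k$, while $\|\A\|=1/(4\sqrt k)$. The elementary bound has the right order if $X$ identifies the $k$ steps, which shows that the factor $s$ in $\Lambda^2$ is necessary.

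\subsection{Graphon perturbations as graph perturbations}

The second result does not require AS\ref{as:eta}. Its constant is expressed through
\begin{equation}\label{eq:kappa}
\kappa=1+\frac{\rho^4}{\big(1-(1-\rho)^{4/3}\big)^3}.
\end{equation}
We have $\kappa^{n/2}=\exp(27d/128+O(\rho d))$, and $\kappa^{n/2}=2^{n/2}$ when $\rho=1$.

\begin{theorem}[Edit coupling]\label{thm:edit}
For any graphons $\W$ and $\W'=\W+\A$, the stochastic graphs $(\G,\x)\sim P_0$ and $(\G',\x')\sim P_1$ can be coupled so that $\x=\x'$ and
\[
\E\sum_{i<j}|G_{ij}-G'_{ij}|\le4\sqrt s\,\kappa^{n/2}\,nd\,\|\A\|_\square .
\]
\end{theorem}

The proof is in Appendix \ref{app:edit}. The right-hand side also bounds the total variation distance between $P_0$ and $P_1$. For fixed $d$, every statistic that changes by $O(1/n)$ per edge therefore has an expectation that is Lipschitz in the cut norm, uniformly in $n$. This covers global quantities such as the minimum bisection and the independence number, divided by $n$.

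\section{Graph Neural Network Stability}

Theorem \ref{thm:fisher} concerns the input of a learning system, so it applies to anything computed from that input. In the next statement $\Psi$ may include spectral encodings, global attention or the training procedure itself.

\begin{theorem}[Stability of arbitrary architectures]\label{thm:any}
Assume AS\ref{as:eta}, and let $\Lambda$ and $\varepsilon$ be as in any case of Theorem \ref{thm:fisher}. Let $\Psi$ be a possibly randomized map from pairs $(\G,\x)$ to a Euclidean space.
\begin{enumerate}
\item[(a)] The laws of $\Psi$ under $P_0$ and $P_1$ are within total variation distance $\Lambda\sqrt n\,\varepsilon/2$.
\item[(b)] Suppose that $\E_\tau\|\Psi-\E_\tau\Psi\|^2\le\beta^2/n$ for all $\tau\in[0,1]$. Then $\|\E_1\Psi-\E_0\Psi\|\le\beta\Lambda\varepsilon$, and samples $(\G,\x)\sim P_0$ and $(\G',\x')\sim P_1$ satisfy
\[
\E\|\Psi(\G',\x')-\Psi(\G,\x)\|\le\beta\Big(\Lambda\varepsilon+\frac2{\sqrt n}\Big).
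\]
\end{enumerate}
\end{theorem}

\begin{proof}
Under AS\ref{as:eta} the laws $P_\tau$ have the same finite support. For a real statistic $F$, the Cauchy--Schwarz inequality gives the Cram\'er--Rao bound
\begin{equation}\label{eq:cr}
|\partial_\tau\E_\tau F|=\big|\E_\tau[(F-\E_\tau F)\,\partial_\tau\log P_\tau]\big|\le\sqrt{\Fish(\tau)\operatorname{Var}_\tau F}.
\end{equation}
Integrate over $\tau$ and apply Theorem \ref{thm:fisher}. Indicators have variance at most $1/4$, which proves (a). Taking $F=\langle v,\Psi\rangle$ for unit vectors $v$ proves the first claim in (b). The second follows from the triangle inequality.
\end{proof}

The order $\sqrt n$ in (a) is optimal, since a constant perturbation much larger than $n^{-1/2}$ is detected by counting edges. It fails without AS\ref{as:eta}: the graphons $0$ and $\varepsilon$ are distinguishable as soon as $nd\varepsilon$ is large. Part (b) links the two terms that appear in the bound of \cite{rwr}. The coefficient $\beta$ of the sampling term controls the perturbation term as well.

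For GNNs, $\beta$ can be bounded without reference to the weights. Let $\mathcal H$ be any family of $r$-local maps, let $\mathrm{loss}$ take values in $[0,1]$, and define
\[
\mathcal L(\G,\x)=\inf_{\Phi\in\mathcal H}\frac1n\sum_{i=1}^n\mathrm{loss}\big([\Phi(\G,\x)]_i,x_i\big).
\]
If $\mathcal H$ contains one GNN, this is its risk. In general it is the optimal training loss.

\begin{theorem}[GNN stability]\label{thm:gnn}
Under the assumptions of Theorem \ref{thm:fisher}, samples $(\G,\x)\sim P_0$ and $(\G',\x')\sim P_1$ satisfy
\[
\E|\mathcal L(\G',\x')-\mathcal L(\G,\x)|\le3(d+1)^r\Big(\Lambda\varepsilon+\frac2{\sqrt n}\Big).
\]
\end{theorem}

\begin{proof}
Let $N_i$ be the number of nodes within distance $r$ of $i$. It is dominated by the total size of generations $0,\dots,r$ of a branching process with $\mathrm{Binomial}(n,\rho)$ offspring. The offspring variable has $L^2$ norm at most $d+1$. By Minkowski's inequality, applied conditionally in each generation,
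\[
(\E_\tau N_i^2)^{1/2}\le\sum_{j=0}^r(d+1)^j\le2(d+1)^r .
\]
Generate the edges by thresholding independent uniform variables $\omega_{ij}$. The vectors $(u_i,(\omega_{ij})_{j<i})$ are independent, and resampling the $i$th one affects only the signal and the edges at $i$. Outputs can then change only within distance $r$ of $i$ in the old or the new graph. So $\mathcal L$ changes by at most $(N_i+\tilde N_i)/n$, where $\tilde N_i$ has the law of $N_i$.

The Efron--Stein inequality \cite[Theorem 3.1]{blm} bounds the variance by half the sum of the expected squared changes. Hence $\operatorname{Var}_\tau\mathcal L\le8(d+1)^{2r}/n$, and Theorem \ref{thm:any}(b) applies with $\beta=3(d+1)^r$.
\end{proof}

The sampling term now vanishes with $n$ even at constant degree. The bound is also independent of the width, the filter coefficients and the activation function. At a fixed degree and receptive field, making a GNN more selective therefore cannot destroy the stability of its risk. The price is the dependence on $d$. For dense graphs and Lipschitz filters, bounds such as those of \cite{rwr,levie} remain much smaller.

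\section{Worst-Case Examples}

The exponential rates in Theorems \ref{thm:fisher}(a) and \ref{thm:edit} are exact, for sparse graphs and for $\rho=1$.

\begin{theorem}[Sharpness]\label{thm:sharp}
There are absolute constants $c,d_0>0$ such that the following holds whenever $d\ge d_0$ and either $n\ge d^2$ or $\rho=1$. In both parts $\|\A\|>0$ and the signal takes $s\le2d^2$ values.
\begin{enumerate}
\item[(a)] Some $\W,\W',X$ satisfy AS\ref{as:eta} with $\eta=1/4$ and have $\Fish(0)\ge c\,(1-\rho/2)^{-n}\,n\|\A\|^2$.
\item[(b)] For some $\W,\W',X$, every coupling with $\x=\x'$ has $\E\sum_{i<j}|G_{ij}-G'_{ij}|\ge c\,d^{-1}\kappa^{n/2}\,n\|\A\|$.
\end{enumerate}
\end{theorem}

These match the upper bounds within factors $O(d^5)$ and $O(d^3)$, respectively. In the examples, which are built in Appendix \ref{app:sharp}, some nodes carry codewords that can be read from the signals of their neighbors. The perturbation is a Hadamard matrix indexed by the codewords. For $n\ge d^2$, the statistic used in (b) is an average of a $2$-local map. Thus the exponential dependence on $d$ in Theorem \ref{thm:gnn} cannot be avoided for general graphons, even with two rounds of message passing. We do not claim that the rates are optimal for $s=1$.

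\section{Conclusions}

The law of a stochastic graph is Lipschitz in the graphon, with respect to the operator norm in Fisher information and the cut norm in edit distance. At bounded degree, this makes every architecture with fluctuations of order $n^{-1/2}$ stable to graphon perturbations, with a constant independent of $n$. A trade-off between stability and discriminability remains, but it is determined by the information that a neighborhood carries about a latent position. We have identified its exact exponential rate in the degree.

\appendix

\section{Proof of Theorem \ref{thm:fisher}}\label{app:fisher}

We first bound what can be learned about the perturbation at one pair of nodes when all other positions are revealed. We then show that different pairs contribute almost orthogonally. The second step is modeled on the isometry formula for Skorokhod integrals \cite{privault}, and it uses a pigeonhole argument over added observations in the spirit of \cite{montanari}.

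The hypotheses are preserved along the segment from $\W$ to $\W'$. We therefore fix $\tau$ and write $\W$ for $\W+\tau\A$. For a pair $e=\{i,j\}$, put $W_e=\W(u_i,u_j)$ and $A_e=\A(u_i,u_j)$. The sample \eqref{eq:model} may be extended by further nodes. For a set $J$ of nodes disjoint from $e$, let $\F_e^J$ be the $\sigma$-field generated by $x_i,x_j$ and $(u_k,G_{ik},G_{jk})_{k\in J}$. Define
\[
a_e^J=\E[A_e\mid\F_e^J],\qquad w_e^J=\E[W_e\mid\F_e^J].
\]

\begin{lemma}\label{lem:pair}
If $|J|\le n+2/\rho$, then $\E(a_e^J)^2\le4sR\varepsilon^2$ in each case of Theorem \ref{thm:fisher}.
\end{lemma}

\begin{proof}
Put $t=|J|$, so that $\rho t\le d+2\le3d$, and condition on $(u_k)_{k\in J}$. Let $p(z|u)$, $z\in\{0,1\}^J$, be the law of the edges from a node at position $u$ to $J$. It is the product of the laws $\mathrm{Bernoulli}(\rho\W(u,u_k))$.

Partition $[0,1]$ into finitely many cells $Q$ on which $X$ is constant. By Jensen's inequality, revealing the cells of $u_i$ and $u_j$ can only increase $\E(a_e^J)^2$. For an observation $o=(Q,z)$, let
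\[
p_o(u)=\mathbb 1_Q(u)\,p(z|u),\qquad q_o=\int_0^1p_o(u)\,du,
\]
and discard observations with $q_o=0$. The observations at $i$ and $j$ are independent with law $q$. Given their values $o$ and $o'$, the two positions are independent with densities $p_o/q_o$ and $p_{o'}/q_{o'}$. In terms of the finite rank operator $\Gamma=\sum_op_o\otimes p_o/q_o$, we obtain
\begin{equation}\label{eq:trace}
\E(a_e^J)^2\le\sum_{o,o'}\frac{\langle p_o,T_\A p_{o'}\rangle^2}{q_oq_{o'}}=\operatorname{tr}(T_\A\Gamma T_\A\Gamma)\le\|\A\|^2\,\|\Gamma\|_{\mathrm{HS}}^2 .
\end{equation}

Let $M_Q(z,z')=\langle p_{(Q,z)},p_{(Q,z')}\rangle/q_{(Q,z)}$. Different cells have disjoint supports, so
\[
\|\Gamma\|^2_{\mathrm{HS}}=\sum_Q\sum_{z,z'}M_Q(z,z')M_Q(z',z).
\]
For any positive probability vector $\pi_Q$ on $\{0,1\}^J$,
\[
M_Q(z,z')M_Q(z',z)\le\frac12\Big(M_Q(z,z')^2\frac{\pi_Q(z)}{\pi_Q(z')}+M_Q(z',z)^2\frac{\pi_Q(z')}{\pi_Q(z)}\Big).
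\]
Each row $M_Q(z,\cdot)$ is a mixture of the laws $p(\cdot|u)$ with $u\in Q$. Summing over $z,z'$ and using convexity gives
\begin{equation}\label{eq:gamma}
\|\Gamma\|^2_{\mathrm{HS}}\le\sum_Q\ \sup_{u\in Q}\ \sum_z\frac{p(z|u)^2}{\pi_Q(z)} .
\end{equation}
When $\pi_Q$ is a product measure, the inner sum factorizes. A coordinate with parameter $p$ under $p(\cdot|u)$ and $\bar p$ under $\pi_Q$ contributes the factor $1+(p-\bar p)^2/(\bar p(1-\bar p))$.

\emph{Case (a).} Use the $s$ level sets of $X$ as cells, and take $\bar p=\rho/2$. Each factor is at most $(1-\rho/2)^{-1}\le2^\rho$. Thus \eqref{eq:gamma} is at most $s(1-\rho/2)^{-n-2/\rho}\le4sR$.

\emph{Case (b).} Intersect the level sets with intervals of length at most $\sqrt{\eta/(6d)}/B$. This gives at most $s(1+B\sqrt{6d/\eta})$ cells. Take $\pi_Q=p(\cdot|u_Q)$ for some $u_Q\in Q$. Since $\bar p(1-\bar p)\ge\rho\eta/2$, each factor is at most $1+\rho/(3d)$. Each cell therefore contributes at most $\exp(1)$, and the total is at most $4sR$.

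\emph{Case (c).} We may assume $\A\neq0$, so that $\eta\le\W\le1-\eta$. Use a single cell. Nonnegative functions satisfy $|\langle f,T_\A g\rangle|\le\|\A\|_\square\|f\|_\infty\|g\|_\infty$. The sum in \eqref{eq:trace} is therefore at most $\|\A\|_\square^2(\sum_o\|p_o\|_\infty^2/q_o)^2$. Finally,
\[
\sum_o\frac{\|p_o\|^2_\infty}{q_o}\le\sum_z\frac{\sup_up(z|u)^2}{\inf_up(z|u)}\le\Big(\frac{\rho}{\eta}+\frac1{1-\rho(1-\eta)}\Big)^t\le\Big(1+\frac{2\rho}\eta\Big)^t\le\exp(6d/\eta).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sum}
If $\E(a_e^J)^2\le\delta$ whenever $|J|\le n+2/\rho$, then $\Fish(\tau)\le14\,nd^3\delta/\eta$.
\end{lemma}

\begin{proof}
All ratios below are set to zero on signal blocks where $\A$ vanishes. On the other blocks their denominators are at least $\eta$. Define
\[
c_e^J=\frac{a_e^J}{w_e^J},\qquad b_e^J=\frac{a_e^J}{1-\rho w_e^J},\qquad y_e^J=G_ec_e^J-(1-G_e)b_e^J,\qquad m_e=G_e+\rho(1-G_e).
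\]
Note that $0<m_e\le1$. Given all positions and all other edges, $m_e$ has mean at most $2\rho$.

\emph{Step 1: choice of the number of nodes.} By exchangeability, $\psi(|J|)=\E[a_e^J(c_e^J+b_e^J)]$ depends only on $|J|$. For $J'\subseteq J$, average first over $G_e$ and then condition on $\F_e^J$ and on $\F_e^{J'}$. This gives
\[
\E[m_ey_e^Jy_e^{J'}]=\rho\,\E\big[W_ec_e^Jc_e^{J'}+(1-\rho W_e)b_e^Jb_e^{J'}\big]=\rho\,\E\big[a_e^J(c_e^{J'}+b_e^{J'})\big]=\rho\,\psi(|J'|).
\]
Consequently,
\begin{equation}\label{eq:increment}
\E[m_e(y_e^J)^2]=\rho\,\psi(|J|),\qquad \E[m_e(y_e^J-y_e^{J'})^2]=\rho\big(\psi(|J|)-\psi(|J'|)\big).
\end{equation}
So $\psi$ is nonnegative and nondecreasing. It is at most $\psi_*=2\delta/\eta$ on $[0,n+2/\rho]$. Among the $\lceil1/\rho\rceil$ values $t=n,n+2,\dots,n-2+2\lceil1/\rho\rceil$, there is therefore one with
\begin{equation}\label{eq:pigeon}
\psi(t)\le\psi_*,\qquad\psi(t)-\psi(t-2)\le\rho\,\psi_* .
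\end{equation}
Extend the sample to a set $V$ of $t+2$ nodes. The letters $e$ and $f$ continue to denote pairs of the original $n$ nodes, and $(\G,\x)$ is the original observation.

\emph{Step 2: representation of the score.} Differentiating the probabilities in \eqref{eq:model} gives
\[
\partial_\tau\log P_\tau(\G,\x)=\E\Big[\sum_e\xi_e\Bigm|\G,\x\Big],\qquad \xi_e=G_e\frac{A_e}{W_e}-(1-G_e)\frac{\rho A_e}{1-\rho W_e}.
\]
Let $\F_e$ be generated by $\F_e^{V\setminus e}$ and the edges within $V\setminus e$. Given the positions in $V\setminus e$, those edges are independent of the remaining variables, so they do not alter the posterior at $e$. Write $y_e=y_e^{V\setminus e}$. By Bayes' rule,
\[
Y_e:=\E[\xi_e\mid\F_e,G_e]=m_ey_e,\qquad \E[Y_e\mid\F_e]=0 .
\]
The observation $(\G,\x)$ is determined by $\F_e$ and $G_e$. Hence the score equals $\E[\sum_eY_e\mid\G,\x]$, and Jensen's inequality yields
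\begin{equation}\label{eq:double}
\Fish(\tau)\le\sum_{e,f}\E[Y_eY_f].
\end{equation}

\emph{Step 3: equal pairs.} By \eqref{eq:increment}, $\E Y_e^2\le\E[m_ey_e^2]\le\rho\psi_*$. There are at most $n^2/2$ such terms.

\emph{Step 4: pairs sharing one node.} For $e\ne f$, let $y_e^\circ$ and $y_f^\circ$ be the variables defined with $J=V\setminus(e\cup f)$. Neither $m_e$ nor $y_e^\circ$ depends on $G_f$. From \eqref{eq:increment} and \eqref{eq:pigeon},
\[
\E[m_em_fy_e^2]\le2\E[m_em_f(y_e^\circ)^2]+2\E[m_e(y_e-y_e^\circ)^2]\le4\rho^2\psi_*+2\rho^2\psi_* .
\]
Since $Y_eY_f\le m_em_f(y_e^2+y_f^2)/2$, we get $\E[Y_eY_f]\le6\rho^2\psi_*$. There are at most $n^3$ such terms.

\emph{Step 5: disjoint pairs.} Put $Y_e^\circ=m_ey_e^\circ$ and $Y_f^\circ=m_fy_f^\circ$. The variable $Y_e^\circ$ is $\F_f$-measurable, so $\E[Y_e^\circ Y_f]=0$. Likewise $\E[Y_eY_f^\circ]=0$. Given the positions in $V\setminus(e\cup f)$, the variables $Y_e^\circ$ and $Y_f^\circ$ are independent and centered, so $\E[Y_e^\circ Y_f^\circ]=0$. Therefore
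\[
\E[Y_eY_f]=\E[(Y_e-Y_e^\circ)(Y_f-Y_f^\circ)]\le\tfrac12\E\big[m_em_f\big((y_e-y_e^\circ)^2+(y_f-y_f^\circ)^2\big)\big].
\]
As $e$ and $f$ are disjoint, $y_e-y_e^\circ$ does not depend on $G_f$. Averaging over $G_f$ gives
\[
\E[m_em_f(y_e-y_e^\circ)^2]\le2\rho^2\big(\psi(t)-\psi(t-2)\big)\le2\rho^3\psi_* ,
\]
and the same holds with $e$ and $f$ exchanged. Thus $\E[Y_eY_f]\le2\rho^3\psi_*$. There are at most $n^4/4$ such terms.

Substituting Steps 3--5 into \eqref{eq:double} and using $d\ge1$,
\[
\Fish(\tau)\le n\big(d/2+6d^2+d^3/2\big)\psi_*\le14\,nd^3\delta/\eta.\qedhere
\]
\end{proof}

Lemmas \ref{lem:pair} and \ref{lem:sum} give $\Fish(\tau)\le56\,s\,d^3R\,n\varepsilon^2/\eta$, which proves Theorem \ref{thm:fisher}.

\section{Proof of Theorem \ref{thm:edit}}\label{app:edit}

We use Grothendieck's inequality in the following form. Its role is similar to the one it has in communication complexity \cite{ls}. The exponent $4/3$ arises as in Littlewood's inequality \cite{littlewood}.

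\begin{proposition}\label{prop:groth}
For bounded measurable maps $\alpha,\beta$ from $[0,1]$ to a Euclidean space,
\[
\Big|\iint\A(u,v)\langle\alpha_u,\beta_v\rangle\,du\,dv\Big|\le8\|\A\|_\square\sup_u\|\alpha_u\|\sup_v\|\beta_v\| .
\]
\end{proposition}

\begin{proof}
For matrices this holds with constant $4K_G<8$, where $K_G$ is Grothendieck's constant; see \cite{an}. For kernels, approximate $\alpha$ and $\beta$ uniformly by simple functions.
\end{proof}

Since $\A$ is real, the bound also holds for complex vectors with the bilinear pairing. Indeed, multiply $\alpha$ by a phase that makes the integral real. The real part of the pairing is a real inner product of vectors with the same norms.

The signal $\x$ has the same law under $P_0$ and $P_1$. Apply Kantorovich duality for the Hamming distance, separately for each value of $\x$. It then suffices to bound $\E_1F-\E_0F$ for functions $F(\G,\x)$ that change by at most $1$ when one edge is changed. Let $\Delta_eF$ be the value of $F$ with $e$ present minus its value with $e$ absent. Given the positions, the mean of $F$ is multilinear in the edge probabilities, so
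\begin{equation}\label{eq:russo}
\partial_\tau\E_\tau F=\rho\sum_{e}\E_\tau[A_e\,\Delta_eF].
\end{equation}

Fix $e=\{i,j\}$, and condition on the positions of the other nodes and the edges among them. Let $o_i=(x_i,(G_{ik})_{k\notin e})$, with law $p(\cdot|u)$ when $u_i=u$, and define $o_j$ in the same way. Then $\Delta_eF=\varphi(o_i,o_j)$ for a function with $|\varphi|\le1$.

Put $\bar p=1-1/\kappa$. Let $\pi$ be the product of the uniform law on the $s$ signal values and $n-2$ laws $\mathrm{Bernoulli}(\bar p)$, and let $\ell_u=p(\cdot|u)/\pi$. The function
\[
p\mapsto p^{4/3}\bar p^{-1/3}+(1-p)^{4/3}(1-\bar p)^{-1/3}
\]
is convex. By \eqref{eq:kappa}, it equals $\kappa^{1/3}$ at both $p=0$ and $p=\rho$. It follows that, for every $u$,
\[
\sum_o\pi(o)\ell_u(o)^{4/3}\le M:=(s\kappa^n)^{1/3}.
\]

On the strip $0\le\operatorname{Re}\zeta\le1$, define
\[
g(\zeta)=\iint\A(u,v)\sum_{o,o'}\pi(o)\pi(o')\varphi(o,o')\,\ell_u(o)^{(2+2\zeta)/3}\,\ell_v(o')^{(4-2\zeta)/3}\,du\,dv,
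\]
where powers of $0$ are $0$. This function is bounded and continuous on the strip and analytic in its interior. Its value $g(1/2)$ is the conditional mean of $A_e\Delta_eF$.

For $\operatorname{Re}\zeta=0$, the sum is the pairing in $L^2(\pi)$ of
\[
\alpha_u(o)=\ell_u(o)^{(2+2\zeta)/3}\qquad\text{and}\qquad\beta_v(o)=\sum_{o'}\pi(o')\varphi(o,o')\ell_v(o')^{(4-2\zeta)/3}.
\]
Here $\|\alpha_u\|\le M^{1/2}$ and $|\beta_v(o)|\le M$. Proposition \ref{prop:groth} gives $|g(\zeta)|\le8M^{3/2}\|\A\|_\square$. Exchanging the roles of the two nodes gives the same bound for $\operatorname{Re}\zeta=1$. By Hadamard's three lines theorem,
\[
|g(1/2)|\le8\sqrt s\,\kappa^{n/2}\|\A\|_\square .
\]
Insert this in \eqref{eq:russo}, use $\rho\binom n2\le nd/2$, and integrate over $\tau$. This proves Theorem \ref{thm:edit}.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

The construction uses random on-off codes, as for the Poisson channel \cite{wyner}. In the sparse case the rate is above capacity and decoding succeeds with exponentially small probability, which is the regime studied in \cite{arimoto}. Throughout, $c>0$ denotes absolute constants and $d$ is large.

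\emph{Construction.} Let $T$ be the least multiple of $256$ with $T\ge d^2$. Divide a set of measure $1-1/d$ into $T$ equal \emph{anchor} classes, and let $X=b$ on the $b$th. Divide the remainder into $k$ equal \emph{target} classes, where $k$ is a power of two, and let $X=0$ on all of them. Then $s=T+1\le2d^2$.

Both graphons vanish between anchors. Between target class $a$ and anchor class $b$, both equal $C_{ab}\in\{0,1\}$. The matrix $C$ and the values between targets are specified below.

Call a class $a$ \emph{compatible} with a target node if it gives positive probability to the edges and non-edges between that node and the anchors. For $\rho<1$, this means that $C_{ab}=1$ for the signal $b$ of every anchor neighbor. A target is \emph{resolved} if exactly one class is compatible with it. This can be read from $(\G,\x)$, and the compatible class is almost surely the true one.

Let $\mathcal B$ be the event that nodes $1$ and $2$ are targets and that the number of other targets is at most $2n/d$ (if $n\ge d^2$) or zero (if $\rho=1$). Markov's inequality in the first case and a direct computation in the second give $\Prob(\mathcal B)\ge c/d^2$. Condition on a set of targets for which $\mathcal B$ holds, and let $t$ be the number of anchors. We choose $C$ at random and find a lower bound $p_*$ on the probability that node $1$ is resolved.

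\emph{The case $n\ge d^2$.} Take $(\alpha,\theta)=(2,1/4)$ for part (a) and $(\alpha,\theta)=(4/3,81/256)$ for part (b). In both cases $\theta^{-(\alpha-1)/\alpha}=\alpha$. Let $D=\lfloor\alpha\theta d\rfloor\le d/2$, and choose $k\in(\theta^{-D}/4,\theta^{-D}/2]$. Let the rows of $C$ be independent and uniform among binary vectors with $\theta T$ ones.

The number of anchor neighbors of node $1$ is $\mathrm{Binomial}(t,\rho\theta)$. Given that it equals $D$, their classes are distinct with probability at least $1-D^2/(2\theta T)\ge1/2$. In that event each wrong class is compatible with probability at most $\theta^D$, so node $1$ is resolved with probability at least $1/2$. We have $(t-D)\rho\ge d-4$ and $n\rho^2\le1$. Stirling's formula therefore gives
\[
\frac14\binom tD(\rho\theta)^D(1-\rho\theta)^{t-D}\ge c\,e^{-\theta d}\frac{(\theta d)^D}{D!}\ge c\,d^{-1/2}e^{(\alpha-1)\theta d}\alpha^{-D}=:p_* .
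\]
Thus $k^{(\alpha-1)/\alpha}p_*\ge c\,d^{-1/2}e^{(\alpha-1)\theta d}$. For $n\ge d^2$, the quantities $(1-\rho/2)^{-n}$ and $\kappa^{n/2}$ are within constant factors of $e^{d/2}$ and $e^{27d/128}$. Squaring, we obtain
\begin{equation}\label{eq:code}
kp_*^2\ge c\,d^{-1}(1-\rho/2)^{-n}\ \text{ in part (a)},\qquad \sqrt k\,p_*^2\ge c\,d^{-1}\kappa^{n/2}\ \text{ in part (b)}.
\end{equation}

\emph{The case $\rho=1$.} Let the entries of $C$ be independent fair bits, and let $k=2^{n-3}$. The $n-2$ anchors have distinct classes with probability at least $1/2$. Each wrong class is then compatible with probability $2^{-(n-2)}$. We can take $p_*=1/4$, and \eqref{eq:code} holds again.

\emph{Resolved pairs.} Given also $C$ and the anchor classes, nodes $1$ and $2$ are resolved independently and with equal probability. By Jensen's inequality, both are resolved with conditional probability at least $p_*^2$. Let $\mathcal E$ be the event that $\mathcal B$ holds and both are resolved. We can fix a matrix $C$ for which $\Prob(\mathcal E)\ge cp_*^2/d^2$, and hence
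\begin{equation}\label{eq:pairs}
\rho\binom n2\Prob(\mathcal E)\ge c\,np_*^2/d .
\end{equation}
This probability does not depend on the values of the graphon between targets.

Let $H$ be the symmetric Sylvester--Hadamard matrix of order $k$. The kernel that equals $H_{aa'}$ between target classes $a,a'$ and vanishes elsewhere has operator norm $1/(d\sqrt k)$. Write $a(i)$ for the compatible class of a resolved target $i$.

\emph{Proof of (a).} Between targets, set $\W=1/2$ and $\A=H/4$. Then AS\ref{as:eta} holds with $\eta=1/4$, and $\|\A\|^2=1/(16d^2k)$. Consider
\[
F=\sum_{i<j\text{ resolved}}H_{a(i)a(j)}\,(G_{ij}-\rho/2).
\]
Let $\Pi\ge\binom n2\Prob(\mathcal E)$ be the expected number of resolved pairs. Given the positions and the edges at anchors, the summands are independent with mean $\tau\rho/4$. Hence $\partial_\tau\E_\tau F=\rho\Pi/4$ and $\operatorname{Var}_0F\le\rho\Pi/2$. By \eqref{eq:cr}, \eqref{eq:pairs} and \eqref{eq:code},
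\[
\Fish(0)\ge\rho\Pi/8\ge c\,nd\,kp_*^2\,\|\A\|^2\ge c\,(1-\rho/2)^{-n}\,n\|\A\|^2 .
\]

\emph{Proof of (b).} Replacing $H$ by $-H$ if necessary, assume that $H_{a(1)a(2)}=1$ on at least half of $\mathcal E$. Between targets, set $\W=(1-H)/2$ and $\W'=(1+H)/2$, so that $\|\A\|=1/(d\sqrt k)$.

Let $F$ count the edges $\{i,j\}$ between resolved targets such that $H_{a(i)a(j)}=1$ and neither endpoint has another target neighbor. The counted edges form a matching, and whether an edge is counted depends only on $\x$ and the edges at its endpoints. With $\x$ fixed, changing one edge thus changes $F$ by at most $2$.

Under $P_0$ we have $F=0$ almost surely. Under $P_1$, given $\mathcal E$ and $H_{a(1)a(2)}=1$, the pair $\{1,2\}$ is counted with probability at least $\rho(1-\rho)^{4n/d}\ge c\rho$ if $n\ge d^2$, and with probability $1$ if $\rho=1$. By \eqref{eq:pairs} and \eqref{eq:code}, every coupling with $\x=\x'$ therefore satisfies
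\[
\E\sum_{i<j}|G_{ij}-G'_{ij}|\ge\tfrac12\E_1F\ge c\,np_*^2/d=c\,n\sqrt k\,p_*^2\,\|\A\|\ge c\,d^{-1}\kappa^{n/2}\,n\|\A\| .
\]
This proves Theorem \ref{thm:sharp}.

\end{document}
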